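# On a Self-Adaptive Method for General Mixed Variational Inequalities: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

We show that the convergence theorem of Bnouhachem, Noor, and Al-Shemas (2008) is false as stated, and we give a short proof of a corrected theorem. The space is finite dimensional, the operator $T$ is continuous, the map $g$ is a homeomorphism, and a solution exists. When the nonlinear term $\varphi$ is an indicator function, we keep the original algorithm and its pseudomonotonicity assumption, and prove convergence to a solution unless the self-adaptive parameter tends to infinity. For an arbitrary proper convex lower semicontinuous $\varphi$, we prove convergence with a modified corrector, under a Minty-type condition involving $\varphi$. Three one-dimensional examples show that none of these qualifications can simply be dropped.

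## 1. Introduction

Variational inequalities go back to Stampacchia [13] and provide a common language for equilibrium and constrained optimization problems. Their general form, involving a second operator $g$, is due to Noor [8]. The mixed form contains a convex term $\varphi$, and its numerical treatment uses a resolvent in place of the projection. Building on Noor [9], Bnouhachem, Noor, and Al-Shemas [1] proposed a self-adaptive predictor-corrector method for the general mixed problem. Their main result [1, Theorem 4.2] asserts that the iterates converge to a solution when the operator is continuous and $g$-pseudomonotone.

That assertion is false, even for a constant operator on a half-line, so it cannot be proved at its stated strength. Section 5 exhibits three independent failures, which to our knowledge have not been recorded. We prove a single corrected statement, Theorem 4.2. In finite dimensions, with $T$ continuous, $g$ a homeomorphism, and a nonempty solution set, it has the following consequences.

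* Let $\varphi$ be an indicator function, and keep the algorithm and assumptions of [1]. The iterates converge to a solution unless the parameter $\rho_k$ tends to infinity. Capping $\rho_k$, or assuming $T$ injective, gives convergence without this exception. In every case, all cluster points of the predictors are solutions.
* Let $\varphi$ be any proper convex lower semicontinuous function, and assume the Minty-type condition (M) below, which holds for every $g$-monotone operator. With a modified corrector, the iterates converge to a solution. The predictor and the self-adaptive rule are unchanged.

The contraction estimate we use is that of the projection and contraction methods of He [5], Solodov and Tseng [12], and Sun [14]; we claim no novelty for it. The parameter rule is of the kind used by He and Liao [6]. You [16] analyzes a resolvent version for monotone Lipschitz operators, with parameters bounded above and away from zero. Merely continuous operators are treated in [3, 4, 7, 14, 15], and from these works we take the idea of examining a rejected trial of the line search.

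The simplification here is Lemma 3.3, which reads two inequalities directly from the rule for reducing the parameter. It proves that the line search terminates, and it also settles the case $\rho_k\to0$. We therefore need neither the monotonicity of the residual in $\rho$, which [1, 14] use, nor the lower bound $\rho_k\ge\rho_{\min}>0$, which [1] uses without proof. Only textbook facts of convex analysis are quoted.

## 2. Preliminaries

Let $H$ be a real Hilbert space, let $T,g:H\to H$, and let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous. The general mixed variational inequality asks for $u^*\in H$ with $\varphi(g(u^*))<\infty$ and

$$\langle T(u^*),g(v)-g(u^*)\rangle+\varphi(g(v))-\varphi(g(u^*))\ge0,\quad\forall v\in H.\tag{2.1}$$

When $\varphi$ is the indicator function $I_K$ of a closed convex set $K$, this is the general variational inequality of [8]. When also $g=I$, it is the classical problem of [13].

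**Lemma 2.1** (see [2]). *For $\rho>0$, the resolvent $J_\rho=(I+\rho\partial\varphi)^{-1}$ is single valued, everywhere defined, and nonexpansive. If $\varphi=I_K$, then $J_\rho$ is the projection $P_K$. The graph of $\partial\varphi$ is closed.*

*Assumptions*

The following assumptions, all made in [1], are in force throughout.

(i) $H$ is finite dimensional.

(ii) $g$ is a homeomorphism of $H$.

(iii) $T$ is continuous.

(iv) The solution set $S^*$ of (2.1) is nonempty.

The remaining assumption of [1] is $g$-pseudomonotonicity:

$$\langle T(u),g(v)-g(u)\rangle\ge0\ \Longrightarrow\ \langle T(v),g(v)-g(u)\rangle\ge0,\quad\forall u,v\in H.\tag{P}$$

We work with the Minty-type condition (compare [4, 10])

$$\langle T(v),g(v)-g(u^*)\rangle+\varphi(g(v))-\varphi(g(u^*))\ge0,\quad\forall v\in H,\ u^*\in S^*.\tag{M}$$

If $\varphi=I_K$, then (2.1) and (P) imply (M). For every $\varphi$, (2.1) implies (M) when $T$ is $g$-monotone, that is, when $\langle T(v)-T(u),g(v)-g(u)\rangle\ge0$ for all $u,v$.

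We remove $g$ from the notation by setting $x=g(u)$ and

$$F=T\circ g^{-1},\qquad S=g(S^*)=\{z:-F(z)\in\partial\varphi(z)\},\qquad y(x,\rho)=J_\rho(x-\rho F(x)).$$

The map $F$ is continuous. By the definition of $J_\rho$, the point $y=y(x,\rho)$ is characterized by

$$\frac{x-y}{\rho}-F(x)\in\partial\varphi(y).\tag{2.2}$$

In particular, $y(x,\rho)=x$ if and only if $x\in S$.

**Lemma 2.2.** *Let $x_j\to z$, $\sigma_j>0$, and $y_j=y(x_j,\sigma_j)$. If $x_j-y_j\to0$ and $(x_j-y_j)/\sigma_j\to0$, then $z\in S$.*

*Proof.* Pass to the limit in (2.2), using the continuity of $F$ and the closedness of the graph of $\partial\varphi$. $\square$

The method [1, Algorithm 3.1] now reads as follows. Its iterates are $u^k=g^{-1}(x^k)$ and its predictors are $w^k=g^{-1}(y^k)$. We have made the stopping test and the resolvent parameter explicit.

**Algorithm 2.3** (see [1])

*Step 1.* Choose $\gamma\in[1,2)$, $\delta\in(0,1)$, $\bar\rho>0$, and $x^0\in H$. Put $\rho=\bar\rho$ and $k=0$.

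*Step 2.* Compute $y=y(x^k,\rho)$. If $y=x^k$, stop, since $x^k\in S$. Otherwise let

$$r=\frac{\rho\|F(x^k)-F(y)\|}{\|x^k-y\|}.$$

If $r>\delta$, *reject* $\rho$, replace it by $\frac23\rho\min\{1,1/r\}$, and repeat Step 2.

*Step 3.* Put $\rho_k=\rho$, $y^k=y$, and

$$e^k=x^k-y^k-\rho_k\big(F(x^k)-F(y^k)\big),\qquad\phi_k=\langle x^k-y^k,e^k\rangle,$$

$$d^k=e^k+\rho_kF(x^k),\qquad\alpha_k=\frac{\phi_k}{\|d^k\|^2},\qquad x^{k+1}=J_{\rho_k}(x^k-\gamma\alpha_kd^k).\tag{2.3}$$

*Step 4.* If $r\le0.5$, replace $\rho$ by $1.5\rho$. Increase $k$ by one and return to Step 2.

Note that $d^k=x^k-y^k+\rho_kF(y^k)$, which is the form given in [1].

## 3. Iterative method and basic results

In this section, we allow a more general corrector and prove the two lemmas needed for convergence. Let $K\supset S$ be closed and convex, and let $p:K\to H$ be bounded on bounded sets and satisfy

$$\langle p(x),x-z\rangle\ge0,\quad\forall x\in K,\ z\in S.\tag{3.1}$$

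**Algorithm 3.1.** Choose $x^0\in K$ and $\rho_{\max}\in[\bar\rho,+\infty]$. Run Algorithm 2.3, with (2.3) replaced by

$$d^k=e^k+\rho_kp(x^k),\qquad\alpha_k=\frac{\phi_k}{\|d^k\|^2},\qquad x^{k+1}=P_K(x^k-\gamma\alpha_kd^k),\tag{3.2}$$

and with $1.5\rho$ replaced by $\min\{1.5\rho,\rho_{\max}\}$ in Step 4.

*Remark 3.2.* Under (M), each of the following choices is admissible.

(a) For $\varphi=I_K$, take $p=F$. Then (3.1) is exactly (M). With $\rho_{\max}=+\infty$, Algorithm 3.1 coincides with Algorithm 2.3, that is, with [1, Algorithm 3.2].

(b) For $\varphi=\psi+I_K$ with $\psi:H\to\mathbb R$ convex, take $p(x)=F(x)+s(x)$, where $s(x)\in\partial\psi(x)$. Such subgradients exist and are bounded on bounded sets [11, Theorems 23.4 and 24.7]. Condition (3.1) follows from (M) and $\langle s(x),x-z\rangle\ge\psi(x)-\psi(z)$.

(c) For arbitrary $\varphi$, take $p=0$, with $K=H$ or $K=\overline{\operatorname{dom}\varphi}$.

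The first lemma shows that rejections can drive the parameter from a bounded range to zero only near a solution.

**Lemma 3.3.** *Let $x_j\to z$ and let $\{\sigma_j\}$ be bounded. Suppose that Step 2 rejects $\sigma_j$ at the point $x_j$ and replaces it by $\sigma_j'$. If $\sigma_j'\to0$, then $z\in S$.*

*Proof.* Put $y_j=y(x_j,\sigma_j)$ and $D_j=\|F(x_j)-F(y_j)\|$. Any $z^*\in S$ equals $y(z^*,\sigma_j)$, so nonexpansiveness gives

$$\|y_j-z^*\|\le\|x_j-z^*\|+\sigma_j\|F(x_j)-F(z^*)\|.$$

Hence $\{y_j\}$ and $\{D_j\}$ are bounded. The ratio $r_j=\sigma_jD_j/\|x_j-y_j\|$ exceeds $\delta$, and so $\sigma_j'\ge\frac23\sigma_j\delta/r_j$. These two facts can be written as

$$\frac{\|x_j-y_j\|}{\sigma_j}\le\frac{D_j}{\delta},\qquad\|x_j-y_j\|\le\frac{3}{2\delta}\,\sigma_j'D_j.$$

The second inequality gives $x_j-y_j\to0$. Then $D_j\to0$ by continuity, and the first inequality gives $(x_j-y_j)/\sigma_j\to0$. Lemma 2.2 applies. $\square$

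It follows that Step 2 is finite. Infinitely many rejections at $x^k$ would send $\rho$ to zero geometrically. Lemma 3.3 would then give $x^k\in S$, and the algorithm would already have stopped.

The second lemma shows that $-d^k$ is a descent direction for the distance to every solution. In particular, $d^k\ne0$, so (3.2) is well defined.

**Lemma 3.4.** *Assume* (M). *In Algorithm 3.1, $\|e^k\|\le2\|x^k-y^k\|$ and, for every $z\in S$,*

$$\langle d^k,x^k-z\rangle\ge\langle e^k,x^k-z\rangle\ge\phi_k\ge(1-\delta)\|x^k-y^k\|^2>0.\tag{3.3}$$

*Proof.* The bound on $\|e^k\|$ and the lower bound on $\phi_k$ follow from $r\le\delta$. The first inequality of (3.3) is (3.1). For the second, rewrite (2.2) as

$$e^k/\rho_k-F(y^k)\in\partial\varphi(y^k).\tag{3.4}$$

The subgradient inequality and (M) give

$$\langle e^k,y^k-z\rangle\ge\rho_k\big[\langle F(y^k),y^k-z\rangle+\varphi(y^k)-\varphi(z)\big]\ge0.$$

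Adding $\langle e^k,x^k-y^k\rangle=\phi_k$ completes the proof. $\square$

## 4. Convergence analysis

An algorithm that stops has found a solution, so we consider infinite sequences from now on. We begin with the contraction estimate.

**Theorem 4.1.** *Assume* (i)–(iv) *and* (M). *For every $z\in S$, the iterates of Algorithm 3.1 satisfy*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\gamma(2-\gamma)\frac{\phi_k^2}{\|d^k\|^2}.\tag{4.1}$$

*Proof.* The map $P_K$ is nonexpansive and fixes $z$. By (3.3),

$$\|x^{k+1}-z\|^2\le\|x^k-z-\gamma\alpha_kd^k\|^2\le\|x^k-z\|^2-2\gamma\alpha_k\phi_k+\gamma^2\alpha_k^2\|d^k\|^2.$$

Substituting the value of $\alpha_k$ gives (4.1). $\square$

The corrected convergence theorem is the following.

**Theorem 4.2.** *Assume* (i)–(iv) *and* (M), *and let $\{x^k\}$ be generated by Algorithm 3.1. If*

$$\liminf_{k\to\infty}\rho_k\|p(x^k)\|<\infty,\tag{4.2}$$

*then $u^k=g^{-1}(x^k)$ converges to a solution of* (2.1). *Condition* (4.2) *holds whenever $\rho_k\not\to\infty$, in particular when $\rho_{\max}<\infty$. It also holds when $p=0$.*

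*Proof.* By (4.1), $\{x^k\}$ is bounded and $\phi_k/\|d^k\|\to0$. Thus $\{p(x^k)\}$ is bounded, which proves the statements about (4.2).

It suffices to find one cluster point $z$ of $\{x^k\}$ in $S$. Indeed, $\|x^k-z\|$ is then nonincreasing, so $x^k\to z$ and $u^k\to g^{-1}(z)\in S^*$. Note that the first trial value at iteration $k+1$ lies in $[\rho_k,1.5\rho_k]$.

*Case 1: $\rho_k\to0$.* The trial values are bounded. Rejections occur at infinitely many iterations, since otherwise $\rho_k$ would eventually be nondecreasing. The last rejection of such an iteration produces $\rho_k$. Apply Lemma 3.3 to these last rejections, along a subsequence on which $x^k$ converges.

*Case 2: $\rho_k\not\to0$.* There is a subsequence on which $\rho_k$ is bounded away from zero and $\rho_k\|p(x^k)\|$ is bounded, say by $M$. If $\rho_k\to\infty$, this is (4.2). Otherwise $\{\rho_k\}$ has a cluster point in $(0,\infty)$, because it tends to neither $0$ nor $\infty$ and cannot jump upward over the interval $[1,1.5]$.

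Along this subsequence, Lemma 3.4 gives

$$\frac{(1-\delta)\|x^k-y^k\|^2}{2\|x^k-y^k\|+M}\le\frac{\phi_k}{\|d^k\|}\longrightarrow0.$$

Hence $x^k-y^k\to0$ and $(x^k-y^k)/\rho_k\to0$. Apply Lemma 2.2 along a further subsequence on which $x^k$ converges. $\square$

For indicator functions, we obtain the following result with no change to the method or the hypotheses of [1].

**Corollary 4.3.** *Assume* (i)–(iv) *and* (P), *and let $\varphi=I_K$. Let $\{u^k\}$ and $\{w^k\}$ be generated by Algorithm 2.3 from any starting point.*

(a) *Either $\{u^k\}$ converges to a solution, or $\rho_k\to\infty$.*

(b) *The sequence $\{w^k\}$ is bounded, and all its cluster points are solutions.*

(c) *If $T$ is injective, then $\{u^k\}$ converges to a solution.*

*Proof.* Since $x^1\in K$, we may discard the first iterate and use Remark 3.2(a). Theorem 4.2 gives (a).

By Lemma 3.4, $(1-\delta)\|x^k-y^k\|\le2\|x^k-z\|$ for every $z\in S$. Thus $\{y^k\}$ is bounded, and $x^k\to z\in S$ implies $y^k\to z$. By (a), it remains to prove (b) and (c) when $\rho_k\to\infty$.

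In that case $e^k/\rho_k\to0$, so (3.4) shows that every cluster point of $\{y^k\}$ lies in $S$. This proves (b). Moreover,

$$\|F(x^k)-F(y^k)\|\le\delta\|x^k-y^k\|/\rho_k\longrightarrow0.$$

A cluster point $(\bar x,\bar y)$ of $\{(x^k,y^k)\}$ therefore satisfies $F(\bar x)=F(\bar y)$. If $T$ is injective, then $\bar x=\bar y\in S$, and (4.1) gives $x^k\to\bar x$. $\square$

*Remark 4.4.* The proof of Theorem 4.2 uses only that $P_K$ is nonexpansive, maps into $K$, and fixes $S$. Let $K=\overline{\operatorname{dom}\varphi}$, and suppose that every point of $S$ minimizes $\varphi$ and that $p=F$ satisfies (3.1). Then (M) holds and each $J_{\rho_k}$ has these three properties. For such $\varphi$ too, Algorithm 2.3 started in $K$ converges to a solution unless $\rho_k\to\infty$.

## 5. Counterexamples

In this section, $H=\mathbb R$ and $g=I$, so that $F=T$ and $x^k=u^k$. Each example satisfies all the assumptions of [1], and each works for all $\gamma\in[1,2)$, $\delta\in(0,1)$, and $\bar\rho>0$.

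*Example 5.1* (the parameter may grow too fast). Let $\varphi=I_{[0,\infty)}$ and $T\equiv1$. The only solution is $0$, and (M) holds. Since $r=0$ at every trial, $\rho_k=1.5^k\bar\rho$.

Take $x^0=\bar\rho/12$. If $0<x^k\le x^0$, then $y^k=0$, $\phi_k=(x^k)^2$, and $d^k=x^k+\rho_k$. Therefore

$$x^k\ge x^{k+1}=\max\left\{0,\ x^k-\frac{\gamma(x^k)^2}{x^k+\rho_k}\right\}\ge x^k-\frac{2(x^0)^2}{\rho_k}.$$

Since $\sum_k2(x^0)^2/\rho_k=6(x^0)^2/\bar\rho=x^0/2$, induction gives $x^0/2\le x^k\le x^0$ for all $k$. The iterates converge to a point that is not a solution.

Thus [1, Theorem 4.2] is false even in the projection case, and (4.2) cannot be omitted from Theorem 4.2. The invalid step in [1] is the passage from its (4.4) to its (4.5), where the growth of $d^k$ is ignored.

*Example 5.2* (the resolvent in the corrector moves the solution). Let $T(x)=x-1$ and $\varphi(x)=x$. The operator is strongly monotone and Lipschitz, so (M) holds. The only solution is $0$.

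Here $J_\rho(a)=a-\rho$, $y(x,\rho)=(1-\rho)x$, and $r=\rho$. A rejected value is replaced by one larger than $2\delta/3$. Hence

$$m:=\min\{\bar\rho,2\delta/3\}\le\rho_k\le\delta.$$

We have $\phi_k=\rho_k^2(1-\rho_k)(x^k)^2$ and $d^k=\rho_k((2-\rho_k)x^k-1)$. Since $\gamma\rho_k(1-\rho_k)\le1/2$, for $x^k<0$ we obtain

$$x^{k+1}=x^k+\frac{\gamma\rho_k(1-\rho_k)(x^k)^2}{1+(2-\rho_k)|x^k|}-\rho_k\le\frac{x^k}{2}-\rho_k<-m.$$

From any $x^0<0$, Algorithm 2.3 therefore fails to converge to the solution, although $\rho_k$ is bounded above and away from zero. So the corrector (2.3) cannot be kept for general $\varphi$. The first inequality in [1, (4.2)] presupposes that the resolvent fixes the solution, which holds only when the solution minimizes $\varphi$.

*Example 5.3* (condition (P) does not see $\varphi$). Let $T(x)=\max\{1,1-x\}$ and $\varphi(x)=-3x$. Condition (P) holds because $T>0$. The only solution is $-2$, and $J_\lambda(a)=a+3\lambda$.

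For $x^k\ge0$, we have $y^k=x^k+2\rho_k$, $r=0$, $e^k=-2\rho_k$, and $\phi_k=4\rho_k^2$. In Algorithm 2.3, $d^k=-\rho_k$ and $\alpha_k=4$. If the corrector uses $J_\lambda$ for any $\lambda>0$, then

$$x^{k+1}=x^k+4\gamma\rho_k+3\lambda.$$

In Algorithm 3.1 with $p=0$ and $K=H$, we get $x^{k+1}=x^k+2\gamma\rho_k$.

In both cases $x^k\to+\infty$ from any $x^0\ge0$, with or without a cap on $\rho_k$. Thus (M) cannot be replaced by (P) in Theorem 4.2. Since $\langle d^k,x^k+2\rangle<0<\phi_k$, the example also contradicts [1, Lemma 3.6].
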